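\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\cmplx}{\mathrm{cmplx}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Thresholds for CSP refutation by noncommutative SDP hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed nontrivial predicate $P$, let $t=\cmplx(P)$ be the least integer such that $P$ supports no $t$-wise uniform distribution. A random instance of $\CSP(P)$ with $n$ variables and $m$ constraints is unsatisfiable once $m$ is a large multiple of $n$. We ask when it stops being satisfiable by \emph{operators}: projective measurements, possibly infinite-dimensional and equipped with a trace, that must commute only when they share a constraint. Equivalently, we ask when some level of the Navascu\'es--Pironio--Ac\'in SDP hierarchy refutes it.

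We show that this threshold is nearly quadratic for large $t$, and always subquadratic. For $t\ge4$ and $\eps>0$, with high probability there is an operator solution if $m\le n^{\max\{3/2,\,2-9/(t+3)\}-\eps}$, and there is none if $m\ge n^{2-1/(t^2-t+1)+\eps}$. This covers $k$-SAT with $t=k$. For $k$-XOR we narrow the exponent to $2-\Theta(1/k)$. The threshold is $O(n)$ when $t\le2$, and lies between $n^{5/4-\eps}$ and $n^{3/2+\eps}$ when $t=3$. We do not determine the exact exponent for any $t\ge3$.
\end{abstract}

\section{Introduction}

Random constraint satisfaction problems (CSPs) are a standard test of the power of convex relaxations. Fix a $k$-ary predicate $P$ that is not identically true, and apply it to $m$ random tuples of literals on $n$ variables. Once $m/n$ exceeds a constant, the instance is unsatisfiable with high probability. The \emph{refutation} problem is to certify this.

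For semidefinite programming (SDP) hierarchies, the difficulty of refutation is governed by $\cmplx(P)$, the least $t$ such that no $t$-wise uniform distribution is supported on $P^{-1}(1)$. Allen, O'Donnell, and Witmer gave a refutation algorithm for about $n^{t/2}$ constraints \cite{AOW15}. Mori and Witmer proved matching lower bounds for the Sherali--Adams$_+$ and Lov\'asz--Schrijver$_+$ hierarchies \cite{MW16}, and Kothari et al.\ extended these to sum of squares (SOS).

\begin{theorem}[\cite{AOW15,KMOW17}]
Let $t=\cmplx(P)\ge3$ and $\eps>0$. With high probability, constant-degree SOS refutes a random instance of $\CSP(P)$ with $m\ge n^{t/2+\eps}$. If $m\le n^{t/2-\eps}$, then with high probability SOS requires degree $n^{\Omega(1)}$.
\end{theorem}

These lower bounds construct local distributions that cannot come from any distribution on assignments, and a high enough level of the hierarchy detects this. Quantum mechanics offers another way for local distributions to be real. Replace each variable by a measurement, and require two measurements to commute only if their variables share a constraint. The Mermin--Peres magic square is an unsatisfiable CSP with such an \emph{operator solution}.

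Operator solutions correspond to perfect commuting-operator strategies in the two-prover game of the instance \cite{CM14,PSS+16,PS23}. Their nonexistence is exactly what is certified by the noncommutative analogue of SOS, the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy \cite{NPA08,DLTW08}. This suggests the following question.
\begin{quote}
How many constraints are needed before a random instance of $\CSP(P)$ has no operator solution, so that some level of the NPA hierarchy refutes it?
\end{quote}

In the worst case, it is known which constraint languages have unsatisfiable instances with operator solutions \cite{AKS19,BZ24,Cia26}. Those classifications use specially built instances. The work closest to ours is by Slofstra and Zhang \cite{SZ24}. Using small cancellation theory, they showed that a linear system over $\Z_q$ with invertible nonzero coefficients has an operator solution in two cases: when its equations have at least $3$ variables and its girth is at least $6$, and when they have at least $4$ variables and its girth is at least $4$. This applies to random XOR after deleting the constraints on short cycles. It does not treat nonlinear constraints, which have no solution group. It also stops at $n^{3/2}$ constraints, beyond which almost every constraint lies on a triangle.

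Two other quantum models have linear thresholds and should not be confused with ours. These are random XOR games with one prover per position \cite{WHKN19} and random quantum $k$-SAT, whose constraints are projectors on qubits (see, e.g., \cite{CX26}).

\paragraph{Results}
Throughout, $P:\Z_q^k\to\{0,1\}$ and $\eps>0$ are fixed, and $\calI$ is a random instance of $\CSP(P)$ with $n$ variables and $m$ constraints. We first show that operator solutions persist far above the classical threshold. No constraints are deleted, and all of them are satisfied exactly.

\begin{theorem}\label{thm:lower}
Let $t\ge3$ and let $P$ be $(t-1)$-wise uniform supporting. Put
\[
\lambda(3)=\frac54,\qquad \lambda(t)=\max\Big\{\frac32,\ 2-\frac9{t+3}\Big\}\quad\text{for }t\ge4 .
\]
If $m\le n^{\lambda(t)-\eps}$, then with high probability $\calI$ has an operator solution. In particular, no level of the NPA hierarchy refutes $\calI$.
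\end{theorem}

At about $n^2\log n$ constraints, every two variables share a constraint and operator solutions become classical. Our second theorem shows that they disappear polynomially earlier, for every nontrivial predicate.

\begin{theorem}\label{thm:upper}
Let $t=\cmplx(P)$. With high probability $\calI$ has no operator solution in each of the following cases.
\begin{enumerate}
\item $t\le2$ and $m\ge c_Pn$, for a constant $c_P$.
\item $t=3$ and $m\ge n^{3/2+\eps}$.
\item $t\ge4$ and $m\ge n^{2-1/(t^2-t+1)+\eps}$.
\end{enumerate}
\end{theorem}

For predicates like XOR we obtain a better bound.

\begin{theorem}\label{thm:xor}
Suppose that on $P^{-1}(1)$ some coordinate is a function of $d\ge2$ other coordinates. If $m\ge n^{2-1/d+\eps}$, then with high probability $\calI$ has no operator solution.
\end{theorem}

Thus the threshold is superlinear if and only if $P$ supports a pairwise uniform distribution. For $k$-XOR its exponent lies between $2-\frac9{k+3}$ and $2-\frac1{k-1}$. For $k$-SAT with $k\ge4$ it is polynomially separated from both the classical threshold $n$ and the SOS threshold $n^{k/2}$.

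The exact exponents remain open. For $3$-SAT we expect $3/2$, in analogy with the collapse of random triangular groups at density $1/2$ \cite{Zuk03}. We also make no claim that finite-dimensional solutions exist in the range of Theorem~\ref{thm:lower}.

\paragraph{Techniques}
We build the Hilbert space in rounds, starting from a single vector. At any time each variable is defined only on a subspace. A round samples the undefined variables from the local distributions, conditioned on the defined ones, and adds dimensions to hold the samples. Limited independence lets us glue the new dimensions for different constraints together. On each new vector, every constraint has either few defined variables or all of them, so the process never gets stuck. To obtain a trace, we show that the limit does not depend on which variable is sampled first.

For Theorem~\ref{thm:upper}, we replace each variable by the average of what its constraints predict for it. This average is well approximated using only constraints whose other variables commute with a given variable $y$, so it nearly commutes with $y$. We can then measure a large random set of these averages in sequence. The outcomes form a classical assignment that is too good to exist.

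\section{Preliminaries}

\subsection{Constraint satisfaction problems}

A constraint is a pair $C=(c,S)$, where $c\in\Z_q^k$ is the negation pattern and the scope $S$ is a $k$-tuple of distinct variables from $[n]$. It is satisfied by $x$ if $P(x_S+c)=1$. A random instance consists of $m$ independent uniform constraints. Asymptotic notation hides constants that depend on $P$ and $\eps$.

A distribution on strings over $\Z_q$ is \emph{$t$-wise uniform} if its marginal on any set of at most $t$ coordinates is uniform. The predicate $P$ is \emph{$t$-wise uniform supporting} if such a distribution is supported on $P^{-1}(1)$.

Two vertices of a hypergraph are \emph{neighbors} if they lie in a common hyperedge. A \emph{clique} is a possibly empty set of pairwise neighbors. A cycle of length $\ell\ge2$ alternates between $\ell$ distinct vertices and $\ell$ distinct hyperedges. The \emph{girth} is the length of a shortest cycle.

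\subsection{Operator solutions and the NPA hierarchy}

A \emph{measurement} is a family of orthogonal projections that sum to the identity. A state $\tau$ is \emph{tracial} if $\tau(AB)=\tau(BA)$. We write $\|A\|_2=\tau(A^*A)^{1/2}$ and $[A,B]=AB-BA$.

\begin{definition}
An operator solution of $\calI$ consists of measurements $(\Pi_{v,a})_{a\in\Z_q}$ for $v\in[n]$, and a tracial state $\tau$ on the $C^*$-algebra they generate, such that for every constraint $(c,S)$:
\begin{enumerate}
\item the measurements of $S_1,\dots,S_k$ commute;
\item $\Pi_{S_1,a_1}\cdots\Pi_{S_k,a_k}=0$ whenever $P(a+c)=0$.
\end{enumerate}
\end{definition}

In the game associated with $\calI$, two provers each receive a constraint. They must return satisfying assignments that agree on common variables. The game has a perfect commuting-operator strategy if and only if $\calI$ has an operator solution \cite{PSS+16}; see \cite[Theorem~3.11]{PS23} for this formulation over the Boolean alphabet.

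The levels of the NPA hierarchy are nested compact SDP relaxations whose intersection is the set of commuting-operator correlations \cite{NPA08,DLTW08}. A level \emph{refutes} $\calI$ if it contains no perfect correlation. By compactness, some level refutes $\calI$ if and only if there is no operator solution. We use these equivalences only to interpret our results.

\subsection{Local distributions and their realizations}

A \emph{system of local distributions} on a finite hypergraph has a finitely supported distribution $\nu_v$ for each vertex $v$, and a joint distribution $\mu_C$ with marginals $(\nu_v)_{v\in C}$ for each hyperedge $C$. Let $A_v$ and $A_C$ be the algebras of complex functions on their supports, with the $L^2$ inner products. Thus $A_v\subseteq A_C$ for $v\in C$. Let $A_v^\circ$ be the mean-zero subspace of $A_v$. A \emph{module} over one of these algebras is a Hilbert space with a unital $*$-representation of it.

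\begin{definition}
A realization of the system is a Hilbert space that is a module over every $A_v$ and $A_C$, compatibly with the inclusions $A_v\subseteq A_C$, together with a unit vector $\Omega$. The state $\ip{\Omega}{\cdot\,\Omega}$ must be tracial on the algebra generated by these actions, and must agree with $\mu_C$ on each $A_C$.
\end{definition}

If every $\mu_C$ is supported on satisfying assignments, a realization is an operator solution.

\subsection{Expansion and concentration}

For a set $W$ of constraints, let $\Gamma(W)$ be the set of their variables and let $e(W)=(k-1)|W|-|\Gamma(W)|$.

\begin{lemma}\label{lem:exp}
Fix $\beta>0$ and $F_0$, and let $m\le n^{1+\beta}$. With high probability $e(W)\le\beta|W|$ whenever $|W|\le F_0$.
\end{lemma}
\begin{proof}
The expected number of sets of $F$ constraints on $N$ variables is $O(m^Fn^{N-kF})=O(n^{\beta F-e})$, where $e=(k-1)F-N$. Sum over the finitely many pairs $(F,N)$ with $e>\beta F$.
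\end{proof}

\begin{fact}[Matrix Bernstein inequality \cite{Tro12}]\label{fact:bern}
Let $X_i$ be independent mean-zero matrices with at most $N$ rows and columns. Suppose $\|X_i\|\le L$, and suppose both $\|\sum_i\E X_iX_i^*\|$ and $\|\sum_i\E X_i^*X_i\|$ are at most $\sigma^2$. Then $\|\sum_iX_i\|=O(\sigma\sqrt{\log N}+L\log N)$ except with probability $N^{-10}$.
\end{fact}

\section{Overview of the proof}

Theorem~\ref{thm:lower} rests on two deterministic statements. The first allows the hypergraph to have many short cycles.

\begin{theorem}\label{thm:overlap}
Let $s\ge1$ and let every $\nu_v$ be uniform on $\Z_q$. Suppose the hyperedges are distinct sets of size at least $3s$. Suppose also that for every hyperedge $C$, the distribution $\mu_C$ is $3s$-wise uniform and no vertex outside $C$ has more than $s$ neighbors in $C$. Then the system has a realization.
\end{theorem}

\begin{theorem}\label{thm:girth}
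If the hypergraph has girth at least $6$ and every $\mu_C$ is pairwise independent, then the system has a realization.
\end{theorem}

We prove these in Sections~\ref{sec:overlap} and~\ref{sec:girth}, and apply them to random instances in Section~\ref{sec:random}. Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:xor} and can be read independently.

Both constructions follow one scheme. A \emph{partial assignment} is a finite-dimensional Hilbert space $H$ with an $A_v$-module $D_v\subseteq H$ for each vertex $v$. We say that $v$ is \emph{defined} on $D_v$. A partial assignment $G$ \emph{extends} $H$ if $H\subseteq G$ and each $D_v(H)$ is a submodule of $D_v(G)$.

\begin{lemma}\label{lem:scheme}
Consider a class of partial assignments, called admissible and possibly carrying extra structure, and a class of extensions between them, called steps. Suppose the following hold.
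\begin{enumerate}
\item[(S1)] Each admissible $H$ has a distinguished \emph{full step} $H\subseteq H'$, and automorphisms of $H$ extend to $H'$. For each hyperedge $C$, the space $H$ lies in an $A_C$-module that is an $A_v$-submodule of $D_v(H')$ for all $v\in C$.
\item[(S2)] If $H\subseteq G$ is a step, then $H\subseteq H'$ factors, up to isomorphism, as this step followed by a step $G\subseteq H'$.
\item[(S3)] The space $H_0=\CC\Omega$ with no vertex defined is admissible, and in $H_0'$ we have $\ip{\Omega}{f\Omega}=\E_{\mu_C}f$ for $f\in A_C$. For each $v$ there is a step from $H_0$ to the module $A_v$, with $\Omega=1$, and multiplication by any unitary in $A_v$ is an automorphism of the resulting partial assignment.
\end{enumerate}
Then the system has a realization.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the completion of the union of $H_0\subseteq H_0'\subseteq H_0''\subseteq\cdots$. By (S1), every $A_v$ and $A_C$ acts compatibly on $\mathcal H$. By (S3), the state $\tau=\ip{\Omega}{\cdot\,\Omega}$ has the required marginals.

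Fix $v$. Put $G_0=H_0$, $G_1=A_v$, and $G_{r+2}=G_r'$. By (S2) and induction, $G_0\subseteq G_1\subseteq G_2\subseteq\cdots$ is a chain of steps. Hence $\mathcal H$ is also obtained from $G_1$ by full steps. Let $u\in A_v$ be unitary. Multiplication by $u$ on $G_1$ extends through these full steps to a unitary $R$ on $\mathcal H$ that commutes with all the actions and satisfies $R\Omega=u\Omega$. For any $T$ in the generated algebra,
\[
\tau(u^*Tu)=\ip{R\Omega}{TR\Omega}=\tau(T).
\]
As $v$ and $u$ vary, these unitaries generate the algebra. So $\tau$ is tracial.
\end{proof}

Growing the space in rounds is modeled on the development of nonpositively curved complexes of groups \cite{BH99,JS06}. Condition (S2) is the triangle property used in confluence proofs \cite{Tak95}. The space in Section~\ref{sec:overlap} is a deformation of the Fock space of a graph product \cite{CF17}.

\section{Highly uniform distributions are realizable when overlaps are small}\label{sec:overlap}

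In this section we prove Theorem~\ref{thm:overlap}. Call a clique \emph{heavy} if it has more than $s$ vertices in some hyperedge, and \emph{light} otherwise. By hypothesis, a heavy clique is contained in that hyperedge. Applying this to the hyperedges themselves shows that two of them share at most $s$ vertices. So each heavy clique lies in exactly one hyperedge. A \emph{context} is a light clique or a hyperedge. Every clique lies in a context. We write $K+u$ for $K\cup\{u\}$.

We encode a partial assignment by measurements $(\Pi_{v,a})$ with outcomes in $\Z_q\cup\{\bot\}$, where $\bot$ means undefined. It is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] the measurements of neighbors commute;
\item[(A2)] all the projections $\Pi_{v,\bot}$ commute;
\item[(A3)] every joint outcome that occurs on a hyperedge $C$ either lies in the support of $\mu_C$ or has at most $s$ entries other than $\bot$.
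\end{enumerate}

\paragraph{Steps}
A \emph{selection} is a family of projections $Q_v\le\Pi_{v,\bot}$. Each $Q_v$ must commute with every $Q_u$, with every $\Pi_{u,\bot}$, and with the measurements of the neighbors of $v$. We refine the measurement of $v$ by giving it the outcome $*$ on $Q_v$ and the outcome $\bot$ on $\bar Q_v=\Pi_{v,\bot}-Q_v$. We require that every refined outcome on a hyperedge either has no $\bot$ or has at most $s$ entries other than $\bot$. The full step will come from the selection $Q_v=\Pi_{v,\bot}$.

Given a selection and a context $L$, split $H=\bigoplus_bH_b$ according to the refined joint outcome $b$ on $L$. Define a distribution $\pi_b$ on the starred coordinates as follows. If $L$ is a hyperedge and $b$ has no $\bot$, it is $\mu_L$ conditioned on the defined coordinates. Otherwise it is uniform. Let
\[
M_L=\bigoplus_bL^2(\pi_b)\otimes H_b .
\]
The vertices of $L$ have commuting measurements on $M_L$. Each reports its sampled value if it is starred, and its entry of $b$ otherwise.

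For a light clique $K$, put $A_K^\circ=\bigotimes_{v\in K}A_v^\circ$, $Q_K=\prod_{v\in K}Q_v$, and
\[
E_K=A_K^\circ\otimes Q_KH .
\]
In particular $E_\emptyset=H$. If $L$ is light, then $M_L=\bigoplus_{K\subseteq L}E_K$.

For a hyperedge $C$, the natural map $\bigoplus_{K\subseteq C,\,|K|\le s}E_K\to M_C$ is an isometry. Indeed, an outcome with a star has at most $s$ defined coordinates, so $\pi_b$ is $2s$-wise uniform. Let $T_C$ be the orthogonal complement of the image. It involves only outcomes $b$ that have more than $s$ stars, and hence no $\bot$. The new space is
\[
G=\bigoplus_{K\text{ light}}E_K\ \oplus\ \bigoplus_CT_C ,
\]
and we regard every $M_L$ as a subspace of $G$.

To define the measurement of $u$ on $G$, let $V_u=\sum_{L\ni u}M_L$. This is the sum of the $E_K$ for which $K+u$ is a clique and the $T_C$ with $u\in C$. It splits into orthogonal pieces of two kinds:
\[
E_K\oplus E_{K+u}\quad(u\notin K,\ K+u\text{ light}),
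\qquad
T_C\oplus\bigoplus_{K\subseteq C\setminus\{u\},\,|K|=s}E_K\quad(C\ni u).
\]
Each $M_L$ with $u\in L$ is a sum of such pieces. A piece of the first kind is invariant under the measurement of $u$ in every such $M_L$ that contains it. The action does not depend on $L$: it reads the sampled value where $u$ is starred, and it is the old measurement elsewhere. A piece of the second kind occurs only for $L=C$. There it is the complement of pieces of the first kind, so it is invariant too. The measurements on the spaces $M_L$ therefore fit together into one measurement on $V_u$. On $G\ominus V_u$ we give $u$ the outcome $\bot$. The piece with $K=\emptyset$ shows that $G$ extends $H$. These extensions are our steps.

\begin{lemma}\label{lem:adm}
$G$ is admissible.
\end{lemma}
\begin{proof}
Let $u$ and $w$ be neighbors. If $K+u$ and $K+w$ are cliques, so is $K+u+w$. Hence $V_u\cap V_w=\sum_{L\ni u,w}M_L$. This space is invariant under both measurements, and they commute on it. Its complement is the orthogonal sum of $V_u\ominus(V_u\cap V_w)$, $V_w\ominus(V_u\cap V_w)$, and $G\ominus(V_u+V_w)$. Each of these is invariant under both measurements, and on each of them one measurement is constantly $\bot$. This proves (A1). It also shows that $V_u$ is invariant under the measurement of $w$.

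The new projection $\Pi_{u,\bot}$ acts on $E_K$ as $1\otimes\bar Q_u$ if $K+u$ is a clique, and as $1$ otherwise. It acts on $T_C$ as $0$ if $u\in C$, and as $1$ otherwise. This proves (A2).

Condition (A3) for $C$ holds on $M_C$ by construction. Any other summand of $G$ lies in $V_u$ for at most $s$ vertices $u\in C$. For $E_K$ with $K\not\subseteq C$, these vertices must be neighbors of a vertex of $K\setminus C$. For $T_{C'}$, they must lie in $C\cap C'$. So (A3) holds on $G\ominus M_C$ as well.
\end{proof}

\begin{lemma}\label{lem:tri1}
These steps satisfy (S2).
\end{lemma}
\begin{proof}
Let $G$ be as above. Let $Q_u^+$ project onto the part of $V_u$ where $u$ is undefined. The proof of Lemma~\ref{lem:adm} shows that this is a selection on $G$. In particular, on $M_C$ every vertex of $C$ is defined or starred, and on $G\ominus M_C$ at most $s$ are. Let $G^+$ be the resulting space, with modules $M_L^+$ and complements $T_C^+$. It is the orthogonal sum of the spaces $T_C$, $T_C^+$, and
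\[
E_{K,K'}=A^\circ_{K\cup K'}\otimes Q_K\bar Q_{K'}H ,
\]
where $K,K'$ are disjoint light cliques whose union is a clique.

Let $N_L\subseteq M_L^+$ be the part obtained from the subspace $M_L\subseteq G$. It records the result of sampling all undefined vertices of $L$ in two stages, starting from $H$. The joint distribution is the same as in the full step. This is clear for light $L$. For a hyperedge, the first stage either samples everything or leaves at most $s$ vertices defined. In the latter case, uniform sampling agrees with $\mu_L$. So $N_L$ is canonically isomorphic to the module of $L$ in $H'$.

For a light clique $J$, the sum of the $E_{K,K'}$ with $K\cup K'=J$ is $A_J^\circ\otimes\prod_{v\in J}\Pi_{v,\bot}H$. This is the summand of $H'$ indexed by $J$. The remaining summands of $G^+$ fall into one group for each hyperedge $C$, consisting of $T_C$, $T_C^+$, and the $E_{K,K'}$ with $K\cup K'$ a heavy subset of $C$. Their sum is the complement in $N_C$ of the light summands, so it is the summand of $H'$ indexed by $C$. We obtain a unitary $G^+\to H'$ that fixes $H$ and restricts to the canonical isomorphism on each $N_L$.

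This unitary intertwines the measurements of $u$ on $\sum_{L\ni u}N_L$. It remains to check that $u$ is undefined on the rest of $G^+$. This is clear on $T_C$ and $T_C^+$ for $u\notin C$. If $(K\cup K')+u$ is not a clique, then $K'+u$ or $K+u$ is not a clique. In the first case the second step leaves $u$ undefined on $E_{K,K'}$. In the second case $u$ is neither defined nor selected on $E_K$, with the same result.
\end{proof}

The full step commutes with automorphisms, and its modules $M_C$ contain $H$. This gives (S1). In $H_0'$ we have $M_C=A_C$, and selecting only $v$ on $H_0$ produces $A_v$ with no other vertex defined. This gives (S3). Theorem~\ref{thm:overlap} now follows from Lemma~\ref{lem:scheme}.

\section{Pairwise independent distributions are realizable at girth six}\label{sec:girth}

In this section we prove Theorem~\ref{thm:girth}. Conditioning on a single vertex can now correlate two others, so the domains $D_v$ need not have commuting projections. As in the covariance argument of \cite{MW16}, we show that these correlations stay local.

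By adding one-vertex hyperedges, we may assume that every vertex lies in a hyperedge. Pairwise independence gives an orthogonal decomposition
\[
A_C=\CC\oplus\bigoplus_{v\in C}A_v^\circ\oplus A_C^\bullet ,
\]
which defines $A_C^\bullet$. For $j\in C$ and an $A_j$-module $K$, let $A_C\otimes_jK$ be the $A_C$-module with inner product
\[
\ip{f\otimes\xi}{g\otimes\eta}=\ip{\xi}{\E[\bar fg\mid x_j]\,\eta},
\]
taken modulo null vectors. It contains $K=1\otimes K$ as an $A_j$-submodule. By pairwise independence it also contains the ordinary tensor product $A_v\otimes K$ for each $v\in C\setminus\{j\}$. For any Hilbert space $R$ we have $A_C\otimes_j(A_j\otimes R)=A_C\otimes R$.

Partial assignments now carry extra structure: for each hyperedge $C$, an $A_C$-module $D_C$ that is an $A_v$-submodule of $D_v$ for all $v\in C$. Put $K_{C,j}=D_j\ominus D_C$. We write $(C,j)\sim v$ if $v$ and $j$ are distinct vertices of $C$.

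Call $H$ \emph{admissible} if, for every $v$, the space $D_v$ and the spaces $K_{C,j}$ with $(C,j)\sim v$ are mutually orthogonal. In that case we define $F_v$ and $F_C$ by the orthogonal decompositions
\begin{equation}\label{eq:dec}
H=D_v\oplus\bigoplus_{(C,j)\sim v}K_{C,j}\oplus F_v,
\qquad
H=D_C\oplus\bigoplus_{j\in C}K_{C,j}\oplus F_C .
\end{equation}

\paragraph{Steps}
A \emph{selection} consists of $A_j$-submodules $K^+_{C,j}\subseteq K_{C,j}$ and subspaces $F_v^+\subseteq F_v$ and $F_C^+\subseteq F_C$. We put
\[
N_v^+=F_v^+\oplus\bigoplus_{(C,j)\sim v}K^+_{C,j}
\]
and require $F_C^+\subseteq N_v^+$ for all $v\in C$. The full selection takes each subspace to be the whole space. Define
\[
G=H\oplus\bigoplus_v(A_v^\circ\otimes F_v^+)\oplus\bigoplus_C(A_C^\bullet\otimes F_C^+)
\oplus\bigoplus_{C,\,j\in C}\big((A_C\otimes_jK^+_{C,j})\ominus K^+_{C,j}\big).
\]
We say that the new summands of the first type are \emph{located} at $v$, and those of the other two types at $C$. Locations are nodes of the vertex--hyperedge incidence graph. This graph has girth at least $12$, so distinct non-backtracking paths of length at most $5$ from a given node have distinct endpoints.

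The space $A_v^\circ\otimes N_v^+$ sits in $G$ term by term. The term for $F_v^+$ is located at $v$, and the term for $K^+_{C,j}$ is located at $C$. So $G$ contains the $A_v$-module
\[
M_v=D_v\oplus(A_v\otimes N_v^+).
\]
Since $F_C^+$ is orthogonal to every $K_{C,j}$, the subspace $A_v^\circ\otimes F_C^+$ is located at $v$ and at hyperedges through $v$ other than $C$. These locations are disjoint for different $v\in C$. Therefore $G$ also contains the $A_C$-module
\[
M_C=D_C\oplus\bigoplus_{j\in C}(A_C\otimes_jK^+_{C,j})\oplus(A_C\otimes F_C^+).
\]
For $v\in C$, the space
\[
I_{C,v}=D_C\oplus K^+_{C,v}\oplus\Big(A_v\otimes\Big(F_C^+\oplus\bigoplus_{j\ne v}K^+_{C,j}\Big)\Big)
\]
is an $A_v$-submodule of both $M_v$ and $M_C$, with the same action. Let $Z_{C,v}=M_C\ominus I_{C,v}$. It is orthogonal to $H$. Its locations are reached from $v$ by non-backtracking paths of length at most $3$ that begin with $C$. Of these locations $M_v$ uses only $C$, and its part there lies in $I_{C,v}$. Hence $M_v$ and the spaces $Z_{C,v}$ for $C\ni v$ are mutually orthogonal $A_v$-modules. Set
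\[
D_C(G)=M_C,\qquad D_v(G)=M_v\oplus\bigoplus_{C\ni v}Z_{C,v}=M_v+\sum_{C\ni v}M_C .
\]
This extends $H$. We call it a step if $G$ is admissible. From the definitions,
\begin{equation}\label{eq:newK}
K_{C,j}(G)=K^-_{C,j}\oplus(A_j\otimes R_{C,j})\oplus\bigoplus_{C'\ni j,\ C'\ne C}Z_{C',j},
\end{equation}
where $K^-_{C,j}=K_{C,j}\ominus K^+_{C,j}$ and $R_{C,j}=N_j^+\ominus\big(F_C^+\oplus\bigoplus_{i\ne j}K^+_{C,i}\big)$.

\begin{lemma}
The full selection gives an admissible $H'$.
\end{lemma}
\begin{proof}
Here $K^-_{C,j}=R_{C,j}=0$ and $H\subseteq M_v\subseteq M_C$ for $v\in C$. Let $(C,j)\sim v$. By \eqref{eq:newK}, the space $K_{C,j}(H')$ is orthogonal to $H$. It is located at the ends of non-backtracking paths $v,C,j,\dots$ of length $3$ to $5$. So these spaces are orthogonal for different pairs $(C,j)\sim v$.

Moreover, $K_{C,j}(H')$ is orthogonal to $M_C$ by definition. For any other hyperedge $C''\ni v$, the space $M_{C''}\ominus H$ is located within distance $2$ of $C''$, and none of those nodes is the end of such a path. Thus $K_{C,j}(H')$ is orthogonal to $D_v(H')=\sum_{C''\ni v}M_{C''}$.
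\end{proof}

\begin{lemma}
These steps satisfy (S2).
\end{lemma}
\begin{proof}
Let $H\subseteq G$ be a step. Note that $G$ is naturally a subspace of $H'$. On $G$, choose
\[
K^{++}_{C,j}=K^-_{C,j}\oplus(A_j\otimes R_{C,j}),\qquad F_v^{++}=F_v(G)\cap H,\qquad F_C^{++}=F_C(G)\cap H .
\]
Each of $D_v(G)$, $D_C(G)$, and $K_{C,j}(G)$ is the sum of a part inside $H$ and a part orthogonal to $H$. Intersect the decompositions \eqref{eq:dec} for $G$ with $H$, and compare them with those for $H$. This gives
\begin{equation}\label{eq:split}
F_v=F_v^+\oplus F_v^{++}\oplus\bigoplus_{(C,j)\sim v}R_{C,j},
\qquad
F_C=F_C^+\oplus F_C^{++}\oplus\bigoplus_{j\in C}R_{C,j}.
\end{equation}
It also shows that $N_v^{++}$ contains every vector of $H$ orthogonal to $D_v(G)$. In particular $F_C^{++}\subseteq N_v^{++}$, so our choice is a selection.

This selection adds to $G$ the spaces $A_v^\circ\otimes F_v^{++}$, $A_C^\bullet\otimes F_C^{++}$, $(A_C\otimes_jK^-_{C,j})\ominus K^-_{C,j}$, and
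\[
(A_C\ominus A_j)\otimes R_{C,j}=(A_C^\bullet\otimes R_{C,j})\oplus\bigoplus_{v\in C\setminus\{j\}}(A_v^\circ\otimes R_{C,j}).
\]
By \eqref{eq:split}, these are exactly the summands of $H'\ominus G$. Under this identification, each symbol $f\otimes\xi$ with $\xi\in H$ denotes the same vector in both constructions. The new module of $C$ is
\[
M_C\oplus\bigoplus_{j\in C}\big((A_C\otimes_jK^-_{C,j})\oplus(A_C\otimes R_{C,j})\big)\oplus(A_C\otimes F_C^{++}),
\]
which is $D_C(H')$ by \eqref{eq:split}. The new module of $v$ is spanned by these modules for $C\ni v$, by $D_v(G)$, and by $A_v\otimes F_v^{++}$. The last two lie in $D_v(H')=\sum_{C\ni v}D_C(H')$, so the new module is $D_v(H')$.
\end{proof}

The full step commutes with automorphisms and has $H\subseteq M_C$, which gives (S1). In $H_0'$ we have $M_C=A_C$. Selecting only $F_v^+=H_0$ produces $A_v$, with all other domains zero. This is admissible because two vertices lie in at most one hyperedge. So (S3) holds, and Lemma~\ref{lem:scheme} proves Theorem~\ref{thm:girth}.

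\section{Random instances have operator solutions}\label{sec:random}

We now prove Theorem~\ref{thm:lower}. We may assume that $\eps$ is small. Let $\mu$ be a $(t-1)$-wise uniform distribution on $P^{-1}(1)$. For $C=(c,S)$, let $\mu_C(x_S)=\mu(x_S+c)$.

\subsection{Nearly quadratic density}

The bound $2-9/(t+3)$ exceeds $3/2$ only when $t\ge16$. In that case put $s=\lfloor(t-1)/3\rfloor$ and $\gamma=9/(t+3)+\eps\le1$, and let $m\le n^{2-\gamma}$. With high probability no two constraints have the same set of variables.

Suppose a variable $y$ outside $C$ has $s+1$ neighbors in $C$. Partition these neighbors into groups, each of which lies together with $y$ in a different constraint. A group of size $i$ contributes a factor $O(m/n^{i+1})=O(n^{-\gamma i})$ to the probability of this event. So the expected number of such pairs $(C,y)$ is
\[
O(m\cdot n\cdot n^{-\gamma(s+1)})=O(n^{3-\gamma(s+2)})=o(1),
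\]
since $s+2\ge(t+3)/3$. Theorem~\ref{thm:overlap} now gives an operator solution.

\subsection{Absorbing short cycles}\label{sec:blocks}

It remains to treat $t\in\{3,4\}$, since the case $t=4$ gives the bound $3/2$ for all larger $t$. Let $g=6$ if $t=3$ and $g=4$ if $t=4$. Put $\beta=\frac1{g-2}-\eps$, so that $m\le n^{1+\beta}$. Assume the conclusion of Lemma~\ref{lem:exp} with $F_0=10(2k+1)/\eps$. Since $e(W)$ is an integer,
\begin{equation}\label{eq:small}
e(W)\le0\qquad\text{whenever }|W|\le g-2 .
\end{equation}
In particular, two constraints share at most two variables.

When $t=3$, call two constraints \emph{twins} if they share two variables. By \eqref{eq:small}, distinct twin pairs have disjoint sets of variables, and any other constraint contains at most one variable of a twin pair. A \emph{site} is the set of variables of a twin pair, or a single variable that lies in no twin pair. When $t=4$ we use no twins, and every site is a single variable.

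We partition the constraints that are not twins into \emph{blocks}. Each block is viewed as a hyperedge on the sites that it meets. Start with one constraint per block. While there is a cycle of length less than $g$, merge the blocks on it. The final hypergraph has girth at least $g$. For a block $B$, let $B^+$ consist of $B$ and the twin pairs of the sites that it meets.

\begin{claim}
Every block satisfies $|B^+|\le F_0$.
\end{claim}
\begin{proof}
A block $B$ meets at most $(k-1)|B|+1-\frac{|B|-1}{g-2}$ sites. This holds initially. It is preserved by merging $\ell\le g-1$ blocks on a cycle, because their union meets at least $\ell$ fewer sites than the sum of their counts. If $B$ meets $i$ twin sites, it follows that
\[
e(B^+)\ge\frac{|B|-1}{g-2}-1+i .
\]
If $|B^+|\le F_0$, then also $e(B^+)\le\beta(|B|+2i)\le\beta|B|+i$, and hence $|B|\le2/\eps$. The first block to exceed size $2/\eps$ would have $|B|\le10/\eps$, and so $|B^+|\le(2k+1)|B|\le F_0$. Thus no block ever exceeds size $2/\eps$.
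\end{proof}

We use the local distributions of Benabbas et al.\ \cite{BGMT12}. Let $f_C=q^k\mu_C$ be the density of $\mu_C$ with respect to the uniform distribution. Give a block the density $\prod_{C\in B^+}f_C$, a twin site the density $f_Cf_{C'}$, and a single variable the density $1$.

\begin{lemma}\label{lem:peel}
These are probability densities, and their marginal on each constraint $C$ that they involve is $\mu_C$. The marginal of a block on any set of at most $t-1$ of its sites is the product of the distributions of those sites.
\end{lemma}

The proof removes constraints one at a time, as in \cite{BGMT12,MW16}. It is given in Appendix~\ref{app:peel}.

For $t=3$, apply Theorem~\ref{thm:girth} to the sites and blocks. For $t=4$, girth at least $4$ implies that a variable outside a block has at most one neighbor in it, so Theorem~\ref{thm:overlap} applies with $s=1$. In either case, the measurement of a variable is given by the indicators of its values in the algebra of its site. Every constraint lies in a block or a site whose distribution is supported on its satisfying assignments. This proves Theorem~\ref{thm:lower}.

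\section{Denser instances have no operator solutions}\label{sec:upper}

Adding constraints cannot create a solution. We may therefore assume that $\eps$ is small and that $m$ is the least value allowed in each statement.

\subsection{Reduction to one Fourier coefficient}\label{sec:fourier}

We begin the proof of Theorem~\ref{thm:upper} as in \cite{AOW15}. By compactness, there is $\delta>0$ such that every distribution on $P^{-1}(1)$ has a Fourier coefficient of modulus at least $\delta$ at some $\alpha\in\Z_q^k$ whose support has size between $1$ and $t$.

Let $\calJ\subseteq\calI$ be a subinstance chosen by looking only at the scopes. An operator solution gives a distribution on $P^{-1}(1)$: choose $(c,S)\in\calJ$, measure $x_S$ in the state $\tau$, and output $x_S+c$. Let $\omega=e^{2\pi i/q}$ and $U_v=\sum_a\omega^a\Pi_{v,a}$. If $\alpha$ has support size $j$, its Fourier coefficient is
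\begin{equation}\label{eq:theta}
\theta=\E_{C\in\calJ}\ b_C\,\tau(X^1_{C_1}\cdots X^j_{C_j}).
\end{equation}
Here $C_1,\dots,C_j$ are the variables of $C$ in the positions where $\alpha$ is nonzero. The unitary $X^a_v$ is $U_v$ raised to the $a$th nonzero entry of $\alpha$. The numbers $b_C=\omega^{\alpha\cdot c}$ are independent, have mean zero, and are independent of the scopes.

It suffices to show, for each $\alpha$ with $1\le j\le t$, that with high probability every operator solution has $|\theta|<\delta$. For $t\le3$, the usual spectral arguments carry over to traces; see Appendix~\ref{app:spectral}. We now treat $t\ge4$.

\subsection{Averaged predictions nearly commute}

Write $m=n^{2-\gamma}$, where $0<\gamma<1/(t^2-t+1)$, and let $p=m/(4n^2)$. We use the first half of $\calI$ only as a source of commuting pairs. The first two variables of its constraints give $(1-o(1))m/2$ distinct uniformly random ordered pairs. We can therefore couple it with sets $N(y)\subseteq[n]$, containing each variable independently with probability $p$, so that with high probability every $u\in N(y)$ equals $y$ or shares a constraint with $y$.

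Let $\calJ$ be the second half, without those constraints that share two variables with another constraint of that half. Let $\Delta=|\calJ|/n$. With high probability only $o(m)$ constraints are discarded, and each variable occurs at most $2\Delta$ times in each position of $\calJ$. Set
\[
\eta=\frac{\log n}{np^t}.
\]
Below, sums over $C$ range over $\calJ$, and expectations over variables are uniform on $[n]$.

\begin{lemma}\label{lem:avg}
With high probability the following holds for every operator solution. There are self-adjoint contractions $Z^a_v$, for $a\in[j]$ and $v\in[n]$, such that
\[
\Big|\E_{C\in\calJ}b_C\,\tau(Z^1_{C_1}\cdots Z^j_{C_j})\Big|=\Omega(|\theta|^{2^j})
\qquad\text{and}\qquad
\E_{v,w}\|[Z^a_v,Z^i_w]\|_2^2=O(\eta)\quad\text{for all }a,i .
\]
\end{lemma}
\begin{proof}
For $a\in[j]$, define weights $w_a(C,y)=p^{-(j-a)}\,1\{C_{a+1},\dots,C_j\in N(y)\}$. Fix $i\le a$ and $v$. The constraints with $C_i=v$ are disjoint apart from $v$. So the matrix $(w_a(C,y)-1)$, indexed by these constraints and by $y$, has independent mean-zero entries. By Fact~\ref{fact:bern}, its squared norm is $O(np^{-(t-1)}\log n)$, simultaneously for all $a,i,v$ with high probability. Consequently, for all vectors $f_C$ of norm at most $1$ in any Hilbert space,
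\begin{equation}\label{eq:sample}
\E_y\Big\|\frac1\Delta\sum_{C:\,C_i=v}(w_a(C,y)-1)f_C\Big\|^2=O(\eta).
\end{equation}

For $a=1,\dots,j$ in turn, define the contractions
\begin{equation}\label{eq:Z}
Z^a_v=\frac1{2\Delta}\sum_{C:\,C_a=v}\big(b_C\,X^{a+1}_{C_{a+1}}\cdots X^j_{C_j}\,Z^1_{C_1}\cdots Z^{a-1}_{C_{a-1}}\big)^* .
\end{equation}
Let $\theta_a$ be \eqref{eq:theta} with the first $a$ factors replaced by the corresponding $Z$'s. Since $\tau$ is tracial,
\[
\theta_{a-1}=2\E_v\tau\big(X^a_v(Z^a_v)^*\big),\qquad \theta_a=2\E_v\|Z^a_v\|_2^2 .
\]
Cauchy--Schwarz gives $\theta_a\ge|\theta_{a-1}|^2/2$, and so $\theta_j=\Omega(|\theta|^{2^j})$.

Put $d_a(v,y)=\|[Z^a_v,U_y]\|_2\le2$. This is unchanged if $Z^a_v$ is replaced by its adjoint. We prove that $\E d_a^2=O(\eta)$ by induction on $a$. Let $Z^a_{v,y}$ be the sum \eqref{eq:Z} with the weights $w_a(C,y)$ inserted. By \eqref{eq:sample}, $\E\|Z^a_v-Z^a_{v,y}\|_2^2=O(\eta)$. In a term of nonzero weight, all the factors $X$ commute with $U_y$. Hence
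\begin{equation}\label{eq:comm}
\|[Z^a_{v,y},U_y]\|_2\le\sum_{i<a}\frac1\Delta\sum_{C:\,C_a=v}w_a(C,y)\,d_i(C_i,y).
\end{equation}
For $i\le a$, let $W_i(v,y)=\frac1\Delta\sum_{C:\,C_i=v}w_a(C,y)$. Taking $f_C=1$ in \eqref{eq:sample} gives $W_i\le2+\zeta_i$, where $\zeta_i\ge0$ and $\E\zeta_i^2=O(\eta)$. The pairs $(v,y)$ with $W_a>3$ have probability $O(\eta)$, so they contribute $O(\eta)$ to $\E d_a^2$. By Cauchy--Schwarz, the other pairs contribute to the mean square of \eqref{eq:comm} at most
\[
3a\sum_{i<a}\E[W_id_i^2]\le3a\sum_{i<a}\big(2\E d_i^2+2\E[\zeta_id_i]\big)=O(\eta).
\]
This completes the induction.

Next, for any $A$ in the algebra,
\[
\E_w\|[A,Z^i_w]\|_2^2=O\big(\E_y\|[A,U_y]\|_2^2\big),
\]
and the same holds with $(Z^i_w)^*$ in place of $Z^i_w$. This follows by induction on $i$ from \eqref{eq:Z}, the Leibniz rule, and the bound $2\Delta$ on occurrences. Taking $A=Z^a_v$ gives the required commutator bound, also for adjoints.

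Finally, write each $Z^a_v$ in terms of its real and imaginary parts. This splits $\theta_j$ into $2^j$ terms, one for each choice of a part in each position. Keep the parts in the largest term.
\end{proof}

\subsection{Rounding by sequential measurement}

Sequential measurement is a standard way to round nearly commuting provers; see, e.g., \cite{IKM09}. Here we can afford to measure only a random subset of the operators.

\begin{lemma}\label{lem:round}
With high probability, all self-adjoint contractions that satisfy the commutator bound of Lemma~\ref{lem:avg} have $\E_{C\in\calJ}b_C\,\tau(Z^1_{C_1}\cdots Z^j_{C_j})=o(1)$, uniformly.
\end{lemma}
\begin{proof}
Since $\gamma<1/(t^2-t+1)$, we can fix $\kappa$ with $\gamma t<\kappa<(1-\gamma)/(t-1)$. Then $\rho=n^{-\kappa}$ satisfies
\begin{equation}\label{eq:rho}
\rho n\eta\to0,\qquad \rho^{j-1}\Delta\to\infty .
\end{equation}
Let $R$ contain each pair $(a,v)$ independently with probability $\rho$. List its elements in order of increasing $a$. Write $C\subseteq R$ if $(a,C_a)\in R$ for all $a$.

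For $Z=Z^a_v$, let $K_\pm=(\frac12\pm\frac14Z)^{1/2}$. The power series of the square root gives $\|[K_\pm,A]\|_2\le\|[Z,A]\|_2$ for every $A$. We assign signs $\sigma_1,\dots,\sigma_r$ to the elements of $R$ with probability $\|K^{(r)}_{\sigma_r}\cdots K^{(1)}_{\sigma_1}\|_2^2$, where the superscript indicates the element. Define
\[
\Phi(A)=K_+AK_++K_-AK_-,\qquad \Psi(A)=K_+AK_+-K_-AK_- .
\]
Suppose $C\subseteq R$, and let $\sigma^C$ be the product of its $j$ signs. Then $\E_\sigma\sigma^C=\tau(T_1\cdots T_r(1))$, where $T_\ell$ is the map $\Psi$ for the elements of $C$ and the map $\Phi$ for the other elements.

Each $\Phi$ is a positive self-adjoint contraction on $L^2(\tau)$, and
\[
\ip{A}{(1-\Phi)A}=\tfrac12\sum_\pm\|[K_\pm,A]\|_2^2\le\|[Z,A]\|_2^2 .
\]
Write $A-\Phi B=(1-\Phi)A+\Phi(A-B)$. The row operator $((1-\Phi)^{1/2},\Phi^{1/2})$ has norm $1$, so
\[
\|A-\Phi B\|_2^2\le\|[Z,A]\|_2^2+\|A-B\|_2^2 .
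\]
Thus a run of maps $\Phi$ moves $A$ by at most $(\sum_Z\|[Z,A]\|_2^2)^{1/2}$, where the sum is over that run. This is a form of the quantum union bound \cite{Gao15}. Also, $\Psi$ has norm at most $2$, and $\|\Psi(A)-\frac12ZA\|_2\le2\|[Z,A]\|_2$.

Apply these estimates successively to the products $Z^a_{C_a}\cdots Z^j_{C_j}$. We find that $\E_\sigma\sigma^C$ differs from $2^{-j}\tau(Z^1_{C_1}\cdots Z^j_{C_j})$ by
\[
O\Big(\sum_{a<i}\|[Z^a_{C_a},Z^i_{C_i}]\|_2+\sum_a\Big(\sum_{(i,w)\in R\setminus C}\|[Z^a_{C_a},Z^i_w]\|_2^2\Big)^{1/2}\Big).
\]
Average over $C$, and over $R$ conditioned on $C\subseteq R$. The pairs $(C_a,C_i)$ are distinct for distinct $C$ and form an $\Omega(p)$ fraction of all pairs. So the first sum averages to $O(\sqrt{\eta/p})=o(1)$. The second averages to $O(\sqrt{\rho n\eta})=o(1)$. Therefore
\[
2^{-j}\Big|\E_{C\in\calJ}b_C\,\tau(Z^1_{C_1}\cdots Z^j_{C_j})\Big|
\le o(1)+\frac1{\rho^j|\calJ|}\E_R\ \max_{\sigma\in\{\pm1\}^R}\Big|\sum_{C\subseteq R}b_C\sigma^C\Big| .
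\]
The last term does not involve the operators. By Hoeffding's inequality, a union bound over $\sigma$, and Cauchy--Schwarz, its expectation over the $b_C$ is
\[
O\Big(\frac{\sqrt{\rho n\cdot\rho^j|\calJ|}}{\rho^j|\calJ|}\Big)=O\big((\rho^{j-1}\Delta)^{-1/2}\big).
\]
By \eqref{eq:rho} and Markov's inequality, it is $o(1)$ with high probability.
\end{proof}

Lemmas~\ref{lem:avg} and~\ref{lem:round} give $\theta=o(1)$. This proves the third case of Theorem~\ref{thm:upper}.

\subsection{Commutation spreads through determined coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
In any operator solution, the measurement of the determined variable of a constraint lies in the algebra generated by its $d$ determining variables. So it commutes with everything that they all commute with.

Split $\calI$ into $\lceil1/\eps\rceil+1$ equal parts, and fix a variable $y$. Except with probability $o(1/n)$, the first part gives a set $A$ of $\Omega(m/n)$ neighbors of $y$. Suppose that the parts seen so far force all variables in a set $A$, with $|A|=\Omega(m/n)$, to commute with $y$. By a Chernoff bound, the next part has
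\[
\Omega\big(m(|A|/n)^d\big)=\Omega(n^{d\eps}|A|)
\]
constraints whose determining variables all lie in $A$. Given those variables, the determined variables are independent and uniform among the remaining choices. Add them to $A$. Since $d\ge2$, the new set has size at least $\min\{n^\eps|A|,n\}$, except with probability $o(1/n)$. After the last part we have $A=[n]$.

By a union bound over $y$, with high probability all measurements in any operator solution commute. A joint outcome is then a classical satisfying assignment. With high probability there is none, since $m/n\to\infty$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:peel}}\label{app:peel}

Let $W$ be $B^+$ or a twin pair. Fix a family of \emph{pieces}: either one constraint of $W$, or at most $t-1$ of its sites. We show that averaging $\prod_{C\in W}f_C$ over all variables outside the pieces leaves exactly the factors of the constraints in the pieces. This implies the lemma, with the empty family giving the normalization.

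Call a variable of a constraint \emph{anchored} if it lies in a piece or in another remaining constraint. Suppose a constraint outside the pieces has at most $t-1$ anchored variables. By $(t-1)$-wise uniformity, averaging over its other variables turns its factor into $1$. Remove it and repeat.

Suppose this process stops with $F\ge1$ constraints left outside the pieces, each with at least $t$ anchored variables. Discard the pieces that they do not meet. Among the remaining pieces, let $i$ be the number of twin sites and $r$ the number of others. Let $W^*$ consist of the $F$ constraints and the constraints of the remaining pieces.

The $F$ constraints have at least $r+i$ incidences with the pieces, and every anchored variable outside the pieces lies in two of them. So they contain at most $(k-t/2)F-(r+i)/2$ variables outside the pieces. A twin site contributes $0$ to $e(W^*)$, and any other piece contributes $-1$. Therefore
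\begin{equation}\label{eq:stuck}
\frac{(t-2)F+i-r}2\le e(W^*)<\frac{|W^*|}{g-2}.
\end{equation}
If the family is a single constraint, then $r\le1$ and $|W^*|=F+r$. Here \eqref{eq:stuck} gives $F<3r$ for $t=3$, and $F<2r$ for $t=4$. If the pieces are sites, then $r+i\le t-1$ and $|W^*|=F+2i$. Here \eqref{eq:stuck} gives $F<2r$ for $t=3$, and $F<r$ for $t=4$.

In every case $|W^*|\le g-2$. By \eqref{eq:small} and \eqref{eq:stuck}, we get $(t-2)F+i\le r$. Hence $i=0$, and either $F=1$, or $t=3$ and $F=r=2$.

If $F=1$, the anchored variables of the remaining constraint all lie in the pieces. These are at most $t-1$ single variables, or one constraint with which it shares at most two variables. So it has fewer than $t$ anchored variables, a contradiction.

If $F=r=2$, the two constraints meet single-variable sites, so they are not twins and share at most one variable. Each then has two anchored variables that it does not share with the other. This requires four single-variable pieces, again a contradiction. \qed

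\section{Proof of Theorem~\ref{thm:upper} for $t\le3$}\label{app:spectral}

We bound the coefficient $\theta$ of Section~\ref{sec:fourier}.

Suppose first that $j\le2$. Then $\theta$ is a bilinear form in unit vectors of $L^2(\tau)$, where for $j=1$ the second vector is the identity. Grothendieck's inequality, applied to real and imaginary parts, bounds $|\theta|$ by a constant times the maximum of the same form over $\pm1$ values. By Hoeffding's inequality and a union bound over at most $4^n$ choices, this is $O(\sqrt{n/|\calJ|})$ with high probability. Taking $\calJ=\calI$ proves the first case of the theorem.

Now let $t=3$ and $m=n^{3/2+\eps}$. Obtain $\calJ$ by discarding the constraints that share two variables with another constraint. With high probability there are $o(m)$ of these. The coefficients with $j\le2$ are $o(1)$ by the previous paragraph. For $j=3$ we use the Cauchy--Schwarz argument of \cite{COGL04,AOW15}:
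\[
|\calJ|^2|\theta|^2\le n\sum_v\Big\|\sum_{C:\,C_1=v}b_CX^2_{C_2}X^3_{C_3}\Big\|_2^2 .
\]
Since $\tau$ is tracial, the term for a pair $(C,C')$ in the expanded sum is
\[
\bar b_Cb_{C'}\ \tau\Big(\big((X^2_{C_2})^*X^2_{C'_2}\big)\big(X^3_{C'_3}(X^3_{C_3})^*\big)\Big).
\]
The trace is an inner product of two unit vectors, indexed by $(C_2,C_2')$ and by $(C_3,C_3')$. Let $M_v$ be the $n^2\times n^2$ matrix with entry $\bar b_Cb_{C'}$ in this position for each $C\ne C'$ with $C_1=C_1'=v$. Then
\[
|\calJ|^2|\theta|^2\le n\Big(m+n^2\Big\|\sum_vM_v\Big\|\Big).
\]

Given the scopes, the $M_v$ are independent and have mean zero. Each has at most one nonzero entry in every row and column, so $\|M_v\|\le1$ and $\sum_vM_vM_v^*$ is diagonal. Its $(u,u')$ entry is at most the number of $v$ for which both $(v,u)$ and $(v,u')$ occur as $(C_1,C_2)$, and it is zero if $u=u'$. This number is at least $\ell$ with probability at most $\binom n\ell\,O(m/n^2)^{2\ell}$. Hence with high probability all entries are $O(m^2/n^3)$. The same holds for $\sum_vM_v^*M_v$.

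Fact~\ref{fact:bern} now gives $\|\sum_vM_v\|=O(mn^{-3/2}\sqrt{\log n})$ with high probability. Therefore
\[
|\theta|^2=O\Big(\frac nm+\frac{n^{3/2}\sqrt{\log n}}m\Big)=o(1),
\]
which proves the second case. \qed

\end{document}
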